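# Hidden Convexity in Data-driven Moving Horizon Estimation for Generic Globally Stable Analytic Systems and Eddy Current De-tumbling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Data-driven moving horizon estimation (Dd-MHE) fits measured outputs by an affine combination of recorded windows. We ask whether the same combination can recover the state of a nonlinear system without linearization or lifting. For a triaxial target in eddy current de-tumbling, almost every sufficiently long exact record leaves the estimate undetermined. Nonnegative weights change the answer. We consider generic globally stable analytic systems with a hyperbolic equilibrium, and generic de-tumbling targets in the constant-field model. On any compact set and for a sufficiently long horizon, the output misfit of a convex combination bounds both its bias and its variance in the state, with a finite gain. The resulting quadratic program is robustly stable for a large enough output weight, with a data error quadratic in the local fill distance. For de-tumbling, an arbitrarily small additional error is needed near rest. The horizon and gain are not explicit.

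**Note to Practitioners**—The proposed change to Dd-MHE is to make the Hankel weights nonnegative. No basis functions, kernels or neighbor searches are needed. The stored data may be noisy, but they must include states and cover the operating region, which generally takes several records.

## I. Introduction

A chaser that brakes a conducting target magnetically feels a torque that depends on the target's angular velocity. Liu *et al.* [1] estimate the angular velocity from this torque by Dd-MHE. They use an affine version of Willems' fundamental lemma [2], in which Hankel columns are combined with weights that sum to one. Their analysis treats the linearization error as a disturbance, and they leave strongly nonlinear systems open.

Their estimator relies on superposition: a combination of windows that matches the outputs should also match the state. This paper asks: *can superposition hold for the nonlinear system itself, far from any linearization point?*

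Existing methods obtain superposition by other means. Robust Dd-MHE was developed for linear systems in [3], and local affine models were used for control in [4]. Nonlinear extensions assume a Koopman linear embedding [5], or use learned or kernel representations [6], [7]. Another branch first selects nearby data, as in Select-DPC [8], analog forecasting [9] and simplex projection [10]. Locally linear analogs also achieve second-order accuracy, but rely on that selection. Convex combinations of Hankel columns were studied in [11] for behaviors that are themselves convex. The behaviors considered here are not convex.

The closest geometric results concern delay coordinates. Takens' theorem [12] makes a generic window map injective, but does not address combinations of windows. Koltai and Kunde [13] obtain linear prediction for generic measure-preserving systems, in mean square and in the limit of infinitely many delays. We obtain a uniform estimate with finitely many delays for dissipative systems. The idea that positivity can force a mixture to concentrate comes from Chebyshev systems [14] and super-resolution [15]. To our knowledge, it has not been established for output windows of nonlinear dynamics.

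The contributions are as follows.

1. For a triaxial target, the affine Hankel constraint built from almost any sufficiently long exact record imposes no dynamics at all (Theorem 1).
2. Under explicit generic conditions and for a sufficiently long horizon, output windows from a compact set are in strictly convex position, with a linear error bound (Theorem 2). This covers globally stable analytic systems with a hyperbolic equilibrium, even with one output. Away from rest it also covers de-tumbling, whose equilibrium is nonhyperbolic and has an undetectable linearization.
3. Under the same conditions, Dd-MHE with nonnegative weights and a large enough output weight satisfies a time-discounted error bound with no linearization error (Theorem 3).

Section II gives the models and the superposition results. Section III analyzes the estimator, and Section IV checks the assumptions for the target of [1]. The Appendix proves the key lemma.

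*Notation:* $|\cdot|$ is the Euclidean norm, $a^\times b=a\times b$, and $\mathcal H_k$ is the Hankel matrix of depth $k$. We write $a_j\asymp b_j$ if the ratio stays between two positive constants for large $j$. Functionals act on vector functions componentwise.

## II. Problem Setup and Preliminaries

### A. System models

Consider
$$\dot x=f(x),\qquad y=h(x),\tag{1}$$
with $f,h$ real analytic on $\mathbb R^n$. Let $\phi_s$ be the flow and $h_s=h\circ\phi_s$. We sample the exact flow with interval $T_s$, whereas [1] uses a forward Euler step.

**Assumption 1.** The origin is an equilibrium that attracts every trajectory. The eigenvalues $\lambda_i$ of $Df(0)$ have negative real parts and are linearly independent over $\mathbb Q$. In Poincaré's analytic local coordinates, where $\dot\zeta_i=\lambda_i\zeta_i$, the Taylor coefficients of $h$ at $\zeta_i$ and at $\zeta_i\bar\zeta_i$ are nonzero for every $i$.

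For such an $f$, the last condition holds for almost every 2-jet of a scalar $h$. Call $T_s$ *admissible* if $e^{T_s a\cdot\lambda}\ne1$ for all nonzero $a\in\mathbb Z^n$. Only countably many values are excluded.

The second class is the simulation model of [1], with a nonrotating chaser and all parameters constant in the target frame. Here $x=\omega$ and
$$J\dot\omega+\omega\times J\omega=-D\omega,\qquad y=C\omega,\tag{2}$$
where
$$D=(B^\times)^\top M_{\rm eff}B^\times,\qquad C=(r^\times\Lambda-B^\times)M_{\rm eff}B^\times .$$
The inertia $J$ and magnetic tensor $M_{\rm eff}$ are positive definite, $B\neq0$ is the field, $\Lambda$ is its Jacobian, and $r$ is the relative position. Since $CB=0$, the spin along the field is not measured.

Choose $E$ with $E^\top JE=I$ and $E^\top DE=\operatorname{diag}(0,\kappa_1,\kappa_2)$, where $0<\kappa_1\le\kappa_2$. Indexing from zero, set
$$G=E^\top J^2E,\qquad -\det E\,(G-G_{00}I)=\begin{bmatrix}0&g^\top\\ g&\Gamma\end{bmatrix},$$
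$$K=\operatorname{diag}(\kappa_1,\kappa_2),\qquad S=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
Write $E^{-1}\omega=(z_0,z)\in\mathbb R\times\mathbb R^2$. The identity $E^\top(a\times b)=\det E\,(E^{-1}a)\times(E^{-1}b)$ turns (2) into
$$\begin{aligned}\dot z_0&=Sz\cdot(z_0g+\Gamma z),\\ \dot z&=-Kz+z_0S(z_0g+\Gamma z)-(g\cdot z)Sz.\end{aligned}\tag{3}$$

**Assumption 2.** The system is (2), $\operatorname{rank}C=2$, and
$$\kappa_2/\kappa_1\notin\mathbb N,\qquad g_1g_2\Gamma_{12}\ne0,\qquad \det\big[\,g\ \ \ \Gamma K^{-1}Sg\,\big]\ne0.\tag{4}$$

In this case every $T_s>0$ is called admissible. The parameters $(E,\kappa_1,\kappa_2)$ describe all pairs $(J,D)$, and $G=(E^\top E)^{-1}$ is an arbitrary positive definite matrix. Hence (4) holds for almost every pair.

The energy $\omega^\top J\omega$ has derivative $-2z^\top Kz$, and $\dot z=z_0^2Sg$ when $z=0$. By LaSalle's principle, rest is globally asymptotically stable. Moreover,
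$$|\phi_s(x)|\le\chi|x|,\qquad \chi=\sqrt{\lambda_{\max}(J)/\lambda_{\min}(J)}.\tag{5}$$

### B. The affine Hankel constraint on nonlinear data

**Theorem 1.** Let $J$ in (2) have three distinct eigenvalues. For almost every initial state and sampling interval, the sampled trajectory satisfies
$$\operatorname{rank}\begin{bmatrix}\mathcal H_{M+1}(x_{[0,T]})\\ \mathbf 1^\top\end{bmatrix}=3M+4$$
for all $M\ge1$ and $T\ge4M+3$.

*Proof.* Fix $M$, and let $\mathcal L$ be the Lie derivative along (2). Let $W(x)$ be the Wronskian, along the flow, of the $3M+4$ functions $1$ and $\mathcal L^kx_i$, $0\le k\le M$. The polynomial $\mathcal L^mx_i$ has degree at most $m+1$, and its part of that degree is the corresponding polynomial for $D=0$. It follows that $W\not\equiv0$ if the Wronskian for $D=0$ is not identically zero.

For $D=0$ and a generic initial state, the principal components of $\omega$ are nonzero multiples of $\mathrm{sn}$, $\mathrm{cn}$ and $\mathrm{dn}$. Under the two standard half-period shifts, $1,\mathrm{sn},\mathrm{cn},\mathrm{dn}$ acquire the signs $(+,+)$, $(-,+)$, $(-,-)$, $(+,-)$. Differentiation preserves these signs and raises the order of the poles. The $3M+4$ functions are therefore linearly independent. They are analytic, so their Wronskian is not identically zero.

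Now take the determinant of the first $3M+4$ columns of the Hankel matrix. Replace rows and columns by successive divided differences. After division by a power of $T_s$, the determinant tends to $\pm W(x(0))$ as $T_s\to0$. It is thus a nonzero analytic function of $(x(0),T_s)$, and vanishes only on a null set. Take the union of these sets over $M$. ∎

Since $y=Cx$, the Hankel constraint of [1] then accepts every state sequence with its associated outputs. The last state of the window appears in neither the cost nor the output rows. Hence, whenever the problem is feasible, every point allowed by the state constraint is an optimal current estimate. This statement concerns exact arithmetic; a numerical solver may implicitly truncate small singular values.

### C. Convex superposition

Let $\mathbb X$ be compact. For a probability measure $\nu$ on $\mathbb X$ and $\xi\in\mathbb X$, define
$$\mathcal E(\nu,\xi)=\Big|\int(x-\xi)\,d\nu\Big|+\int|x-\xi|^2d\nu,$$
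$$\mathcal R_M(\nu,\xi)=\max_{0\le j<M}\Big|\int h_{jT_s}\,d\nu-h_{jT_s}(\xi)\Big|.$$
Taylor's formula bounds $\mathcal R_M$ by a constant times $\mathcal E$. The main result is the converse.

**Theorem 2 (convex superposition).** Let Assumption 1 or 2 hold, let $\mathbb X$ be compact, and let $\varepsilon>0$. Either fix an admissible $T_s$, or fix a window duration $\tau>0$ and set $T_s=\tau/M$. There exist $M_0$ and $\gamma$ such that the following hold for all $M\ge M_0$, all probability measures $\nu$ on $\mathbb X$, and all $\xi\in\mathbb X$.

(a) $\mathcal E(\nu,\xi)\le\gamma\,\mathcal R_M(\nu,\xi)$, provided under Assumption 2 that $|\xi|\ge\varepsilon$.

(b) $\int|x-\xi|\,d\nu\le\gamma\,\mathcal R_M(\nu,\xi)+\varepsilon$.

In particular, wherever (a) applies, the only mixture that reproduces the window of $\xi$ is the point mass at $\xi$. Relaxing the nonconvex output fit from states to probability measures therefore creates no spurious exact solutions. The window can be arbitrarily short in physical time.

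The proof uses functionals that satisfy a positive minimum principle, in the sense of Courrège [16].

**Definition 1.** Let $\mathbb B$ be compact and convex, with $\xi$ in its interior. A continuous linear functional $\ell$ on $C^2(\mathbb B)$ is *tangent at $\xi$* if $\ell(1)=0$ and $\ell(\varphi)\ge0$ whenever $\varphi\ge0$ and $\varphi(\xi)=0$.

**Lemma 1.** Let Assumption 1 or 2 hold and let $T_s$ be admissible. Suppose that $\ell$ is tangent at $\xi$ and that $\ell(h_{jT_s})=0$ for all $j\ge0$. Then $\ell(|x-\xi|^2)=0$. Moreover $\ell=0$, except possibly when Assumption 2 holds and $\xi=0$.

The lemma is proved in the Appendix.

*Proof of Theorem 2.* Suppose the theorem is false. For each $k$, one of the inequalities then fails with $\gamma=k$ for some $M_k\ge k$, $\nu_k$ and $\xi_k$. Passing to a subsequence, assume that the same inequality always fails and that $\xi_k\to\xi$.

Write $\mathcal E_k=\mathcal E(\nu_k,\xi_k)$ and $\mathcal R_k=\mathcal R_{M_k}(\nu_k,\xi_k)$. Then $\mathcal E_k>0$ and $\mathcal R_k/\mathcal E_k\to0$. For (a) this is immediate. For (b) it follows from
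$$\int|x-\xi_k|^2d\nu_k>\varepsilon^2,\qquad \mathcal R_k\le\operatorname{diam}(\mathbb X)/k.\tag{6}$$

Let $\mathbb B$ be a closed ball containing $\mathbb X$ in its interior. For large $k$, define
$$\ell_k(\varphi)=\frac1{\mathcal E_k}\int\big[\varphi(x-\xi_k+\xi)-\varphi(\xi)\big]\,d\nu_k(x).$$
These functionals are tangent at $\xi$, and are uniformly bounded on $C^2(\mathbb B)$ by Taylor's formula. A subsequence converges weak-* to a tangent functional $\ell$, which satisfies
$$|\ell(x-\xi)|+\ell(|x-\xi|^2)=1.\tag{7}$$

If $s_k\to s$ are sampling times in the $k$th window, then $h_{s_k}(\cdot+\xi_k-\xi)\to h_s$ in $C^2(\mathbb B)$. Therefore $|\ell(h_s)|\le\lim\mathcal R_k/\mathcal E_k=0$.

For fixed $T_s$, this gives $\ell(h_{jT_s})=0$ for every $j$. For fixed $\tau$, it gives $\ell(h_s)=0$ on $[0,\tau]$. The function $s\mapsto\ell(h_s)$ is analytic, because the flow is jointly analytic and $\mathbb B$ is compact. It therefore vanishes for all $s\ge0$.

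Lemma 1 thus applies in both cases. If (a) fails, it gives $\ell=0$, contradicting (7). If (b) fails, then (6) and the boundedness of $\mathcal E_k$ give $\ell(|x-\xi|^2)>0$, again a contradiction. ∎

**Remark 1.** Rest must be excluded from (a) under Assumption 2. Indeed $Dh_s(0)B=0$, so for $\xi=0$ and a point mass at $\epsilon B$ we have $\mathcal R_M=O(\epsilon^2)$, while $\mathcal E$ has order $\epsilon$.

Some restriction on the dynamics is also necessary. If a system with a scalar output has three equilibria, the window of one of them is a convex combination of the other two, for every horizon.

## III. Convex Dd-MHE and Robust Stability

### A. The estimator

The online system is
$$x(t+1)=\phi_{T_s}(x(t))+w(t),\qquad y(t)=h(x(t))+v(t),$$
with $x(t)\in\mathbb X$. The data are $N$ windows $(X_{k,j})_{j=0}^{M}$ and $(Y_{k,j})_{j=0}^{M-1}$, for example the Hankel columns of several records. We assume that, for some $x_k\in\mathbb X$,
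$$|X_{k,j}-\phi_{jT_s}(x_k)|\le\bar d,\qquad |Y_{k,j}-h_{jT_s}(x_k)|\le\bar d.$$
Let $\Sigma=\{\alpha\in\mathbb R^N:\alpha\ge0,\ \mathbf 1^\top\alpha=1\}$.

**Algorithm 1.** Choose $\rho\in(0,1]$, $\mu>0$ and arbitrary initial guesses $\hat x(0),\dots,\hat x(M-1)$. At each time $t\ge M$, find a minimizer $\alpha^*\in\Sigma$ of
$$2\rho^M\Big|\sum_k\alpha_kX_{k,0}-\hat x(t-M)\Big|^2+\mu\sum_{j=0}^{M-1}\rho^{M-1-j}\Big|y(t-M+j)-\sum_k\alpha_kY_{k,j}\Big|^2,\tag{8}$$
and set $\hat x(t)=\sum_k\alpha_k^*X_{k,M}$.

The cost and the prior update are those of [1]. The condition $\alpha\ge0$ replaces the state and noise constraints used there, so (8) is always a feasible convex quadratic program.

### B. Robust stability

For $\alpha\in\Sigma$, let $\nu_\alpha$ put mass $\alpha_k$ at $x_k$. Define the coverage error and the total perturbation by
$$\Delta(\xi)=\min_{\alpha\in\Sigma}\mathcal E(\nu_\alpha,\xi),\qquad d(t)=\bar d+\sum_{j=1}^M\big(|w(t-j)|+|v(t-j)|\big).$$

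**Lemma 2.** If every point within $2\delta$ of $\xi$ lies within $\delta$ of some $x_k$, then $\Delta(\xi)\le9\delta^2$.

*Proof.* For each unit vector $a$, some $x_k$ lies within $\delta$ of $\xi+2\delta a$. This point satisfies $|x_k-\xi|\le3\delta$ and $a\cdot(x_k-\xi)>0$. By the separation theorem, $\xi$ is a convex combination of the data within $3\delta$ of it. That combination has zero bias and second moment at most $9\delta^2$. ∎

Let $b(t)=3\chi\varepsilon$ if Assumption 2 holds and $|x(t-M)|<\varepsilon$, and let $b(t)=0$ otherwise. Write $e(t)=x(t)-\hat x(t)$.

**Theorem 3.** In the setting of Theorem 2, fix $M\ge M_0$ and $\rho\in(0,1]$. There is $\mu_0$ such that each $\mu>\mu_0$ admits $\theta\in(0,1)$ and $c>0$ with
$$|e(t)|\le\theta|e(t-M)|+\mathcal D(t),\qquad \mathcal D(t)=c\big[\Delta(x(t-M))+d(t)\big]+b(t),\tag{9}$$
for all $t\ge M$. Consequently, for $t=mM+l$ with $0\le l<M$,
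$$|e(t)|\le\theta^m|e(l)|+\sum_{i=0}^{m-1}\theta^i\,\mathcal D(t-iM).$$
The constants do not depend on the data or on $N$.

*Proof.* We use the $M$-step comparison argument of [17], with Theorem 2 supplying the required observability estimate. Put $\xi=x(t-M)$, $\Delta=\Delta(\xi)$ and $d=d(t)$.

By Taylor's formula and Lipschitz continuity on compact sets, there is $L\ge1$ with the following two properties. Under Assumption 2 we also take $L\ge\chi$.

- For $\varphi=\phi_{jT_s}$ or $h_{jT_s}$ with $j\le M$, we have $|\int\varphi\,d\nu-\varphi(\xi)|\le L\,\mathcal E(\nu,\xi)$.
- The actual states and outputs in the window differ from $\phi_{jT_s}(\xi)$ and $h_{jT_s}(\xi)$ by at most $L(d-\bar d)$.

Let $R(\alpha)=\max_j|y(t-M+j)-\sum_k\alpha_kY_{k,j}|$. Since the weights are convex,
$$|R(\alpha)-\mathcal R_M(\nu_\alpha,\xi)|\le Ld.\tag{10}$$

Compare $\alpha^*$ in (8) with a weight vector attaining $\Delta$. This gives
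$$\mu\rho^{M-1}R(\alpha^*)^2\le2\rho^M\big(|e(t-M)|+\Delta+d\big)^2+\mu ML^2(\Delta+d)^2,$$
and hence
$$R(\alpha^*)\le\sqrt{2\rho/\mu}\,\big(|e(t-M)|+\Delta+d\big)+L\sqrt{M\rho^{1-M}}\,(\Delta+d).\tag{11}$$

Write $\nu^*=\nu_{\alpha^*}$. Then
$$|e(t)|\le\Big|\int\phi_{MT_s}\,d\nu^*-\phi_{MT_s}(\xi)\Big|+Ld.$$
If $b(t)=0$, Theorem 2(a) bounds the first term by $L\gamma\mathcal R_M(\nu^*,\xi)$. Otherwise, (5) and Theorem 2(b) bound it by
$$\chi\Big(\int|x-\xi|\,d\nu^*+2|\xi|\Big)\le L\gamma\,\mathcal R_M(\nu^*,\xi)+3\chi\varepsilon.$$
Combining this with (10) and (11) proves (9), with $\theta=L\gamma\sqrt{2\rho/\mu}$ and $\mu_0=2\rho L^2\gamma^2$. Iteration gives the last claim. ∎

**Remark 2.** For data with local fill distance $\delta$ along the trajectory, Lemma 2 gives an error of order $\delta^2$ plus the perturbations, apart from the transient and the term near rest. The estimator is not told $\delta$ or which columns are close to the current state.

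Coverage is a stronger requirement than the rank condition of [1], and one short record will generally not provide it. Poor coverage is visible online, however. Wherever Theorem 2(a) applies, (10) gives $\Delta\le\gamma(R(\alpha^*)+Ld)$.

## IV. Example

We evaluate Assumption 2 for the simulated target of [1]. Its parameters are
$$J=\operatorname{diag}(4513.2,\,4138.1,\,3282.5),\qquad M_{\rm eff}\propto\operatorname{diag}(5.908,\,5.908,\,1.951),$$
$$B=10^{-4}(41,51,-41)^\top,\qquad r=(0.5,1,0.5)^\top,$$
$$\Lambda=10^{-4}\begin{bmatrix}-23&-116&8\\-116&-119&49\\8&49&142\end{bmatrix}.$$
Here $\det\big(10^4(B^\times-r^\times\Lambda)\big)=5661$, so $\operatorname{rank}C=2$. Diagonalization gives $\kappa_2/\kappa_1\approx2.39$ and, up to a common factor and the signs of the eigenvectors,
$$g\approx\begin{bmatrix}177\\-420\end{bmatrix},\qquad \Gamma\approx\begin{bmatrix}304&-59\\-59&-549\end{bmatrix}.$$
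The vectors $g$ and $\Gamma K^{-1}Sg$ have slopes of about $-2.38$ and $-0.53$, so (4) holds.

This target is triaxial, so all three theorems apply to it. With almost any sufficiently long exact record, affine weights leave its angular velocity undetermined. Convex weights give the bound (9) on any bounded range of angular velocities.

## V. Conclusion

Convex superposition holds on compact sets for generic globally stable analytic systems with a hyperbolic equilibrium. It also holds away from rest for generic targets in the constant-field de-tumbling model. For a sufficiently long horizon and data that cover the operating region, one sign constraint therefore removes the linearization error from Dd-MHE. Our horizon and gain come from a compactness argument, and explicit bounds for them remain open.

## Appendix A: Proof of Lemma 1

### A. Properties of tangent functionals

Let $\ell$ be tangent at $\xi$. If $|\varphi|\le\psi$ and $\psi(\xi)=0$, then $|\ell(\varphi)|\le\ell(\psi)$. This has two consequences.

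**(P1)** Let $\Theta$ be a $C^2$ embedding of $\mathbb B$ in $\mathbb R^n$. If $\ell(|\Theta-\Theta(\xi)|^2)=0$, then $\ell(|x-\xi|^2)=0$. If also $\ell(\Theta)=0$, then $\ell=0$.

Indeed, $\Theta$ is bi-Lipschitz, which gives the first claim. Taylor's formula then gives $\ell(\varphi)=D\varphi(\xi)\ell(x)$ for all $\varphi$. Finally, $D\Theta(\xi)$ is invertible.

**(P2)** Write $x=(a,b)$ and $\xi=(a_*,b_*)$, with $a$ scalar. If $\ell((a-a_*)^2)=0$, then
$$\ell(\varphi)=\ell(a)\,\partial_a\varphi(\xi)+\ell\big(\varphi(a_*,b)\big)$$
for every $\varphi$ that is $C^2$ on a compact convex product set containing $\mathbb B$.

Indeed, for each $\epsilon\in(0,1)$,
$$|\varphi(a,b)-\varphi(a_*,b)-(a-a_*)\partial_a\varphi(\xi)|\le c\big(\epsilon^{-1}(a-a_*)^2+\epsilon|b-b_*|^2\big),$$
with $c$ independent of $\epsilon$. Apply $\ell$ and let $\epsilon\to0$.

### B. The hyperbolic case

Choose a multiple $s_0$ of $T_s$ such that $\phi_{s_0}(\mathbb B)$ lies well inside a polydisc on which $h=\sum_a\beta_a\zeta^a$ converges. Put $\Theta=\zeta\circ\phi_{s_0}$, and extend $\ell$ to complex functions by linearity. The series converges absolutely in $C^2(\mathbb B)$, so
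$$0=\ell(h_{s_0+jT_s})=\sum_a\beta_a\,\ell(\Theta^a)\,\theta_a^{\,j},\qquad \theta_a=e^{T_sa\cdot\lambda}.$$
The numbers $\theta_a$ are distinct and tend to zero as $|a|\to\infty$. The generating function
$$\sum_a\frac{\beta_a\ell(\Theta^a)}{1-\theta_a s}$$
is therefore meromorphic in $s$, and it vanishes near $s=0$. All its residues vanish.

Assumption 1 now gives $\ell(\Theta_i)=\ell(|\Theta_i|^2)=0$ for every $i$. By (P1), applied to the real coordinates underlying $\Theta$, we obtain $\ell=0$.

### C. Normal form for de-tumbling

We use two classical results.

- **Takens [18].** Near an equilibrium of a smooth vector field whose hyperbolic eigenvalues are stable and nonresonant, there are $C^k$ coordinates, for any finite $k$, in which $\dot u=F(u)$ and $\dot q=A(u)q$. Here $u$ is the center variable.
- **Perron [19, Ch. IV].** If a continuous matrix $A(s)$ converges to a matrix with distinct real eigenvalues, then $\dot q=A(s)q$ has a basis of solutions whose directions converge to the eigenvectors. Their exponential rates are the corresponding eigenvalues.

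The first result applies to (3) because $\kappa_2/\kappa_1\notin\mathbb N$. Take $k$ large, and write $(z_0,z)=\Psi(u,q)$ with $D\Psi(0)=I$. Then $A(0)=-K$. Let $P(u,q)$ be the $z$-component of $\Psi$, let $Y(u)=P(u,0)$, and let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$. Condition (4) yields three facts.

**(F1)** $F(u)=-c_0u^3+O(u^4)$ with $c_0>0$, and the coefficients of $u^2$ and $u^3$ in $Y=O(u^2)$ are linearly independent.

To see this, substitute the center manifold $z=\eta_2z_0^2+\eta_3z_0^3+O(z_0^4)$ into (3). This gives
$$K\eta_2=Sg,\qquad K\eta_3=S\Gamma\eta_2,\qquad c_0=\eta_2^\top K\eta_2.$$
The determinant in (4) makes $\eta_2$ and $\eta_3$ independent. The substitution $z_0=u+O(u^2)$ preserves both claims.

**(F2)** The coefficient $p_i$ of $q_i^2$ in $P(0,q)$ is nonzero for $i=1,2$.

Indeed, comparing quadratic terms in (3) gives $(K-2\kappa_iI)p_i=-g_iS\mathbf e_i\ne0$.

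**(F3)** $A'_{ii}(0)\ne0$ for $i=1,2$.

At $(u,0)$ the vector field is $O(u^3)$. Hence $D\Psi$ conjugates the Jacobians in the two coordinate systems up to $O(u^3)$. Their derivatives in $u$ at zero differ by a commutator with $\operatorname{diag}(0,-K)$, which has zero diagonal. Thus $A'_{ii}(0)=(S\Gamma)_{ii}=\mp\Gamma_{12}$.

Fix a sufficiently small forward invariant set $U=\{|u|\le\epsilon_0,\ |q|\le\epsilon_0\}$. By global asymptotic stability, $\phi_{s_0}$ maps $\mathbb B$ into the interior of this coordinate neighborhood for some multiple $s_0$ of $T_s$. Push $\ell$ forward by the resulting embedding, keeping its name. It is now tangent at a point $(u_*,q_*)$, which is the origin exactly when $\xi=0$.

Write the time-$jT_s$ map as $(\sigma_j(u),\Phi_j(u)q)$, and set
$$Z_j(u,q)=P(\sigma_j(u),\Phi_j(u)q).$$
Since $\ker C=\mathbb RB$, the components of $y$ and of $z$ span the same space of functions. Thus $\ell(Z_j)=0$ for all $j$.

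For small $\epsilon_0$, (F1) gives $\sigma_j(u)^2=O(1/j)$ and $-c_1u^2\le F'(u)\le0$ for some $c_1$. By the variational equations, $\sigma_j'$ lies between a negative power of $j$ and $1$, and $\sigma_j''=O(j)$. The matrix $\Phi_j$ and its first two derivatives decay exponentially, because $A(u)$ is close to $-K$. Consequently there are $c_2,\beta,m>0$ such that, for $j\ge1$,
$$\sigma_j'\ge c_2j^{-m},\qquad \|Z_j-Y\circ\sigma_j\|_{C^2(U)}=O(e^{-\beta j}).\tag{12}$$

### D. The de-tumbling case

**Step 1: concentration in the center variable.** By (F1), there are linear combinations of the components of $Y$ of the form
$$V_2=u^2+O(u^4),\qquad V_3=u^3+O(u^4).$$
Put
$$V_4=\frac{V_2-V_2\circ\sigma_1}{2c_0T_s}=u^4+O(u^5).$$
By (12), $\ell(V_i\circ\sigma_j)=O(e^{-\beta j})$ for $i=2,3,4$.

The quotient $\vartheta=V_4'/V_3'$ is $C^1$ near zero, with $\vartheta'(0)=4/3$. We may therefore assume that $\vartheta'\ge1$, $V_3'\ge u^2$ and $V_2\ge u^2/2$ on $U$. For $|a|\le\epsilon_0$, define
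$$Q_a(u)=V_4(u)-V_4(a)-\vartheta(a)\big(V_3(u)-V_3(a)\big).$$
Since $Q_a'=V_3'\,(\vartheta-\vartheta(a))$,
$$Q_a(u)\ge\int_a^u s^2(s-a)\,ds=\frac{(u-a)^2(3u^2+2au+a^2)}{12}\ge\frac{a^2(u-a)^2}{18}.$$

If $u_*\ne0$, take $a=\sigma_j(u_*)$. Then $Q_a\circ\sigma_j$ vanishes at $u_*$, and by (12) it is at least a positive constant times $j^{-4m}(u-u_*)^2$. Its value under $\ell$ is $O(e^{-\beta j})$. If $u_*=0$, use $V_2\circ\sigma_j\ge\frac12c_2^2j^{-2m}u^2$ in the same way. Letting $j\to\infty$ gives, in both cases,
$$\ell\big((u-u_*)^2\big)=0.\tag{13}$$

Let $\ell'$ be the restriction of $\ell$ to functions of $q$. It is tangent at $q_*$, and (P2) gives
$$0=\ell(u)\,\partial_uZ_j(u_*,q_*)+\ell'\big(Z_j(u_*,\cdot)\big).\tag{14}$$

**Step 2: functionals on a stable leaf.** Apply Perron's theorem along the trajectory of $u_*$. It gives solutions $q^1,q^2$ with norms $n_1,n_2$ such that
$$q^i/n_i\to\mathbf e_i,\qquad s^{-1}\log n_i(s)\to-\kappa_i.$$
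If $u_*=0$, take $q^i=e^{-\kappa_is}\mathbf e_i$. We claim that every nonzero functional $\tilde\ell$ tangent at $q_*$ satisfies
$$\big|\tilde\ell(Z_j(u_*,\cdot))\big|\asymp n_i(jT_s)^k\quad\text{for some } i,k\in\{1,2\}.\tag{15}$$

Use the linear coordinates $q=a_1q^1(0)+a_2q^2(0)$. Then
$$Z_j(u_*,q)=P\big(\sigma_j(u_*),\,a_1q^1(jT_s)+a_2q^2(jT_s)\big).$$
Expand in $(a_1,a_2)$, with the remainder measured in $C^2$. The constant term is annihilated, and $n_2=o(n_1)$, so
$$\begin{aligned}\tilde\ell(Z_j)={}&\tilde\ell(a_1)\,n_1(\mathbf e_1+o(1))+\tilde\ell(a_2)\,n_2(\mathbf e_2+o(1))\\&+\tilde\ell(a_1^2)\,n_1^2(p_1+o(1))+o(n_1^2).\end{aligned}$$
The rates $\kappa_1,\kappa_2,2\kappa_1$ are distinct, and $p_1\ne0$ by (F2). Thus (15) holds unless $\tilde\ell(a_1)=\tilde\ell(a_1^2)=0$.

In that remaining case, (P2) lets us freeze $a_1$ at its value at $q_*$. Expanding in $a_2$ alone, about a point that tends to the origin, gives
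$$\tilde\ell(Z_j)=\tilde\ell(a_2)\,n_2(\mathbf e_2+o(1))+\tilde\ell(a_2^2)\,n_2^2(p_2+o(1))+O(n_2^3).$$
By (P1), the two coefficients cannot both vanish, since $\tilde\ell\ne0$. As $p_2\ne0$, this proves (15).

**Step 3: the first term of (14) vanishes.** There are three cases.

*Case $u_*\ne0$.* By (12) and $V_3'\ge u^2$, the norm of $\partial_uZ_j(u_*,q_*)$ is at least a constant times $j^{-3m}$ for large $j$. The second term of (14) is exponentially small. Hence $\ell(u)=0$.

*Case $u_*=0$, $q_*\ne0$.* Put $s=jT_s$. The variational equation gives
$$\partial_uZ_j(0,q_*)=\partial_uP(0,e^{-Ks}q_*)+\partial_qP(0,e^{-Ks}q_*)\int_0^se^{-K(s-s')}A'(0)e^{-Ks'}q_*\,ds'.$$
Let $i$ be the smallest index with $q_{*i}\ne0$. Set $\varsigma=0$ if $i=1$, and $\varsigma=A'_{12}(0)q_{*2}/(\kappa_2-\kappa_1)$ if $i=2$. Using $\partial_uP(0,0)=0$ and $\partial_qP(0,0)=I$, we obtain
$$(\partial_u-\varsigma\,\partial_{q_1})Z_j(0,q_*)=s\,e^{-\kappa_is}A'_{ii}(0)\,q_{*i}\,\mathbf e_i+O(e^{-\kappa_is}).$$

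The functional $\tilde\ell=\ell'+\varsigma\,\ell(u)\,\partial_{q_1}|_{q_*}$ is also tangent at $q_*$, because a nonnegative function has zero gradient at an interior zero. If $\ell(u)\ne0$, then (14) and (F3) give
$$|\tilde\ell(Z_j(0,\cdot))|\asymp s\,e^{-\kappa_is}.$$
This contradicts (15), whose right side is a pure exponential when $u_*=0$. Hence $\ell(u)=0$.

*Case $(u_*,q_*)=0$.* Here $\partial_uZ_j(0,0)=Y'(0)=0$.

In every case, (14) reduces to $\ell'(Z_j(u_*,\cdot))=0$ for all $j$, and (15) forces $\ell'=0$. Together with (13), this gives
$$\ell\big((u-u_*)^2+|q-q_*|^2\big)=0,\qquad \ell(q)=0.$$
If $\xi\ne0$, we also have $\ell(u)=0$. Both conclusions of Lemma 1 now follow from (P1). ∎
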